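# No-Regret Learnability Implies Last-Iterate Convergence in Zero-Sum Games with Opponent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum matrix games with bandit feedback, players who see each other's actions can keep the duality gap at $\tilde O(t^{-1/2})$ in every round $t$ (Hait et al., 2026; Zhang, 2026a). These results use the geometry of the simplex and pay polynomially in the number of actions. We show that last-iterate convergence requires no such structure.

Let $\mathcal M$ be any class of zero-sum games with observed actions, one-shot or sequential. Suppose each player can achieve regret $Cn^{1-\beta}$, with $\beta\le 1/2$, against a *fixed and known* opponent. We prove that two independently sampling players can then keep the gap at $\tilde O\big(C(\log^2|\mathcal M|/t)^{\beta}\big)$ in all rounds, with high probability. Metric entropy replaces $\log|\mathcal M|$ for infinite classes. This gives the $t^{-1/2}$ rate for games with linear features and for Markov games with general function approximation.

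For $\beta=1/2$, we also prove that the rate $C\log|\mathcal M|/\sqrt t$ is optimal up to logarithmic factors. Random iterates achieve $C\sqrt{\log|\mathcal M|/t}$, so last-iterate convergence costs nothing in the exponent but does cost a factor $\sqrt{\log|\mathcal M|}$.

## 1 Introduction

A learning dynamic has last-iterate convergence if the strategies it actually plays approach equilibrium. This is the relevant guarantee when players are deployed while they learn. It is hard to obtain under bandit feedback, because all exploration must be done by strategies that are already nearly unexploitable.

Hait et al. (2026) showed that in $d\times d$ matrix games with observed opponent actions, the duality gap can be kept at $\tilde O(d^2/\sqrt t)$. Zhang (2026a) improved this to the optimal $\tilde O(\sqrt{d/t})$. However, the motivating applications, such as security games, preference learning and self-play, usually have exponentially many actions. They are learnable only because their payoffs or dynamics have structure.

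For average iterates, one principle covers every structure: low regret for both players implies convergence (Freund and Schapire, 1999). For last iterates under bandit feedback, each structure has needed its own algorithm. This work therefore asks: *does last-iterate convergence follow from no-regret learnability alone, and at what price?*

**Contribution.** We answer both parts.

1. **A general reduction (Theorem 4.2).** Regret $Cn^{1-\beta}$ against fixed opponents implies the last-iterate rate $\tilde O(C(\log^2|\mathcal M|/t)^\beta)$. The players sample independently and share no randomness. The bound has no further dependence on the number of actions.
2. **A matching lower bound (Theorem 4.5).** For $\beta=1/2$, the rate $C\log|\mathcal M|/\sqrt t$ cannot be improved in general beyond logarithmic factors.
3. **New rates for large games (Section 5).** We obtain $\tilde O(d^{3/2}/\sqrt t)$ for games with $d$ linear features. We also obtain the $t^{-1/2}$ rate for coverable Markov games, including low-rank games with unknown features. To our knowledge, this rate was not known in either setting.

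The results are statistical, and the algorithm is not computationally efficient in general. On unstructured matrix games, the two specialized algorithms above have better dependence on $d$.

**Related work.** Two lines of research are closest to ours.

*Last-iterate convergence.* Without opponent actions, high-probability rates for matrix games improved from $t^{-1/8}$ to $t^{-1/5}$ and $t^{-1/4}$ (Cai et al., 2023, 2025; Fiegel et al., 2026). Fiegel et al. (2025) give lower bounds for uncoupled dynamics. The rate $t^{-1/4}$ is also known for bilinear problems over convex sets (Maiti et al., 2026) and for discounted Markov games with bounded hitting times (Zhang, 2026b). These works use different feedback models from ours. Liu et al. (2024) study last-iterate guarantees for a single player.

*Connection to general decision making.* The decision-estimation coefficient (DEC) of Foster et al. (2021, 2023b) governs single-agent regret. Foster et al. (2023a) extend it to games and use a fixed-point argument to bound the multi-agent DEC by single-agent ones. Their guarantee concerns a final output and allows arbitrary play during learning. We use their fixed-point idea as one ingredient. Our main task is to make every round safe.

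## 2 Preliminaries

**General notations.** Let $\Delta(S)$ be the set of distributions on a finite set $S$, and let $e_i$ be a point mass. Inequalities between vectors, or pairs of vectors, are coordinatewise. The squared Hellinger distance is $H^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$. It is convex, $H$ is a metric bounded by $1$, and $\mathrm{TV}\le\sqrt2H$. The notation $O$ hides universal constants. The notation $\tilde O$ also hides powers of $\log(2t/\delta)$, but never $\log|\mathcal M|$.

**Two-player zero-sum games.** Fix finite action sets $I,J$, a finite signal set $\mathcal O$, and a known loss $r:\mathcal O\to[0,1]$. These sets may be arbitrarily large. A *model* $M$ assigns a distribution $M_{ij}\in\Delta(\mathcal O)$ to each action pair. Its game matrix is $A^M_{ij}=\mathbb E_{o\sim M_{ij}}r(o)$, and the row player minimizes. For $x,p\in\Delta(I)$ and $y,q\in\Delta(J)$, define

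$$\mathrm{Reg}_M(p\mid y)=p^\top A^My-\min_ie_i^\top A^My,\qquad \mathrm{Reg}_M(q\mid x)=\max_jx^\top A^Me_j-x^\top A^Mq,$$

$$\mathrm{DGap}_M(x,y)=\max_jx^\top A^Me_j-\min_ie_i^\top A^My .$$

The gap lies in $[0,1]$ and is convex in the pair $z=(x,y)$.

**Learning via repeated play with opponent actions.** The players know a class $\mathcal M$ that contains the true model $M^\star$. In round $t$ they choose $x_t,y_t$, independently draw $i_t\sim x_t$ and $j_t\sim y_t$, and both observe $o_t\sim M^\star_{i_tj_t}$.

We assume that *actions are observed* in the following sense. There are sets $\mathcal O_{ij}\subseteq\mathcal O$, common to all models, and nonnegative functions $w_M$ such that

$$M_{ij}(o)=\mathbb 1\{o\in\mathcal O_{ij}\}\,w_M(o).\tag{1}$$

This is automatic when the signal contains $(i,j)$, as in Hait et al. (2026). It also holds in episodic Markov games. There, $i$ and $j$ are deterministic policies, $o$ is the trajectory of states and moves, and $w_M(o)$ is the product of transition probabilities. The opponent's policy itself need not be observed. Mixtures of models again satisfy (1).

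Write $M_z=\sum_{i,j}x_iy_jM_{ij}$ and $H_z(M,M')=H(M_z,M'_z)$. By (1),

$$H^2_{x,y}(M,M')=\sum_{i,j}x_iy_jH^2(M_{ij},M'_{ij}).\tag{2}$$

From (2) and $\mathrm{TV}\le\sqrt2H$, respectively, we get

$$x\ge ax',\ y\ge by'\ \Longrightarrow\ H^2_{x,y}\ge ab\,H^2_{x',y'}\qquad(a,b\ge0),\tag{3}$$

$$|x^\top(A^M-A^{M'})y|\le\sqrt2\,H_{x,y}(M,M').\tag{4}$$

Let $\mathcal M_\eta\subseteq\mathcal M$ be a smallest $\eta$-cover of $\mathcal M$ in the distance $\max_{i,j}H(M_{ij},M'_{ij})$. Set $N(\eta)=\log_2(2|\mathcal M_\eta|)$.

**Assumption 2.1 (Learnability against fixed opponents).** There are $\beta\in(0,1/2]$ and a nondecreasing sequence $C_n\ge1$ with the following property. For every $n$ and $y$, some row algorithm, which may depend on $n$ and $y$, satisfies

$$\mathbb E\sum_{t=1}^n\mathrm{Reg}_M(e_{i_t}\mid y)\le C_nn^{1-\beta}\quad\text{for all }M\in\mathcal M$$

when the opponent draws $j_t\sim y$ independently in each round. The symmetric statement holds for the column player.

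An assumption of this kind is unavoidable: if the column player has one action, the duality gap is the row player's instantaneous regret.

## 3 The Challenges: Why Known Techniques Do Not Suffice

**Coordinatewise exploration.** The log-barrier of Hait et al. (2026) and the ratio correction of Zhang (2026a) control the probability of each action separately. Their cost grows with the number of actions. Assumption 2.1 supplies no barrier or low-dimensional geometry to use in their place.

**Mixing with a safe pair.** Suppose we hold a pair with gap $\varepsilon$. An untested pair may have gap $1$, so it can be mixed in only with weight $\varepsilon$. Under independent sampling it is then played with probability $\varepsilon^2$. Collecting $\varepsilon^{-2}$ samples takes $\varepsilon^{-4}$ rounds, which leads to the rate $t^{-1/4}$.

**Estimation to decisions.** Hait et al. (2026) identify a basic obstacle: measuring the gap of a pair seems to require playing best responses that may themselves be bad. The following property, a bound on the offset DEC of Foster et al. (2021), lets a strategy be evaluated from its own data.

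**Definition 3.1 (Certificates).** Let $\beta\in(0,1/2]$, and let $\Lambda:(0,1]\to[1,\infty)$ be nonincreasing. The class admits *$(\beta,\Lambda)$-certificates* if for every $\varepsilon\in(0,1]$, every $y$, and every finite mixture $\bar M$ of models, some $p$ satisfies

$$\mathrm{Reg}_M(p\mid y)\le\Lambda(\varepsilon)\,\varepsilon^{2\beta}\Big(1+\frac{H^2_{p,y}(M,\bar M)}{\varepsilon^2}\Big)\quad\text{for all }M\in\mathcal M,\tag{5}$$

and the symmetric statement holds for the column player.

**Lemma 3.2.** *Assumption 2.1 implies $(\beta,\Lambda)$-certificates with $\Lambda(\varepsilon)=O\big(C_{\lfloor\varepsilon^{-2}\rfloor}\log(2/\varepsilon)\big)$.*

The arguments of Foster et al. (2021, 2023a) then give a benchmark for random iterates.

**Proposition 3.3.** *Let $\mathcal M$ be finite and satisfy Assumption 2.1 with $\beta=1/2$ and $C_n=C$. Some dynamic ensures, with probability at least $1-\delta$ and for all $t$,*

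$$\frac1t\sum_{\tau\le t}\mathrm{DGap}_{M^\star}(x_\tau,y_\tau)=\tilde O\Big(C\sqrt{\log(2|\mathcal M|)/t}\Big).$$

That dynamic can play badly whenever its estimate $\bar M$ is wrong, and (5) does not let us raise the weight of a new pair gradually. For $\beta=1/2$, checking $\bar M$ to accuracy $e\gg\varepsilon$ certifies only a gap of order $e^2/\varepsilon$. The weight that this permits is too small to improve the check within about $\varepsilon^{-2}$ rounds.

## 4 The Algorithm and Its Analysis

We use a different pair at each accuracy. Each coarse pair contains the next finer pair with weight one half, so data from the coarse pair also checks the finer one.

For a finite nonempty $V\subseteq\mathcal M$, a pair $z$, and $M\in V$, define the *majority radius* and the *spread*:

$$\rho_z(M)=\min\big\{\rho:\ |\{M'\in V:H_z(M,M')\le\rho\}|>|V|/2\big\},\qquad\sigma(z)=\min_{M\in V}\rho_z(M).$$

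**Definition 4.1 (Ladder).** Let $\varepsilon=2^{-s}$ and $\varepsilon_0=\varepsilon/2$. A *ladder* for $(V,\varepsilon)$ is a sequence of rungs $(z_l,\varepsilon_l)_{l=1}^L$ with three properties.

- **(L1) Scales.** $\varepsilon_l=\max\{2\varepsilon_{l-1},\sigma(z_l)\}$, and $L$ is the first index with $\varepsilon_L>1/2$.
- **(L2) Nesting.** $z_l\ge z_{l-1}/2$ for $l\ge2$.
- **(L3) Safety.** Every $M\in V$ with $\rho_{z_l}(M)\le2\varepsilon_l$ has $\mathrm{DGap}_M(z_l)\le150\,\Lambda(\varepsilon)\,\varepsilon_l^{2\beta}$.

By (L1), we have $\varepsilon\le\varepsilon_l\le1$ and $L\le s+1$. A ladder is built from fine to coarse, and is played from coarse to fine.

> **Algorithm 1: Phased Halving with Ladders**
>
> Let the anchor $a_1$ be any strategy pair. For epoch $s=1,2,\dots$:
>
> 1. Set $\varepsilon=2^{-s}$, $V=\mathcal M_{\varepsilon/8}$, and $m_s=\big\lceil16\varepsilon^{-2}\big(2N(\varepsilon/8)+\log(4s^3/\delta)\big)\big\rceil$.
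> 2. Build a ladder $(z_l,\varepsilon_l)_{l=1}^L$ for $(V,\varepsilon)$.
> 3. For $l=L,L-1,\dots,1$:
>    - Play $\tilde z=(1-\lambda)a_s+\lambda z_l$, with $\lambda=\varepsilon/\varepsilon_l$, for a batch of $m_s$ rounds.
>    - For all $M,M'\in V$ with $H_{\tilde z}(M,M')\ge\varepsilon/2$, test $M_{\tilde z}$ against $M'_{\tilde z}$ on this batch (Lemma B.1). Let $W$ be the set of models that lose no test.
>    - If $W=\emptyset$, set $a_{s+1}=a_s$ and end the epoch. Otherwise, if $|W|\le|V|/2$, set $V=W$ and return to step 2.
> 4. Set $a_{s+1}=z_1$.

**Coordination between the players.** The players agree in advance on a rule for choosing covers, ladders and tests. Each can then compute $\tilde z$ from the public history and sample privately.

**Connection to existing algorithms.** Mixing with the previous epoch's output appears in Zhang (2026a), who builds on Cai et al. (2025). Halving is classical (Littlestone, 1988), and the majority radius comes from robust estimation (Hsu and Sabato, 2016). The ladder is the new ingredient.

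### 4.1 Main Results and Analysis

**Theorem 4.2.** *Suppose $\mathcal M$ admits $(\beta,\Lambda)$-certificates. For every $M^\star\in\mathcal M$ and $\delta\in(0,1)$, Algorithm 1 ensures with probability at least $1-\delta$ that for all $t\ge1$,*

$$\mathrm{DGap}_{M^\star}(x_t,y_t)=O\left(\Lambda_t\left(\frac{N_t\big(N_t+\log(2t/\delta)\big)\log(2t)}{t}\right)^{\beta}\right),$$

*where $\Lambda_t=\Lambda\big(\frac1{2\sqrt t}\big)$ and $N_t=N\big(\frac1{16\sqrt t}\big)$. Under Assumption 2.1, this holds with $\Lambda_t=O(C_{4t}\log(2t))$.*

To see where the rate comes from, take $\beta=1/2$ and ignore $\Lambda$ and $N$. A rung with gap $\varepsilon_l$ can be given weight $\varepsilon/\varepsilon_l$. In $\varepsilon^{-2}$ rounds, both players draw from it about $\varepsilon_l^{-2}$ times. That is exactly enough to check the model to accuracy $\varepsilon_l$, so every rung costs the same number of rounds.

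Two lemmas make this precise. All omitted proofs are in the appendix.

**Lemma 4.3 (Ladders exist).** *If $\mathcal M$ admits $(\beta,\Lambda)$-certificates, then every $(V,\varepsilon)$ has a ladder.*

This is where the zero-sum structure is used. The strategies added at each rung are approximate best responses and may be highly exploitable on their own. Their payoff against each other cancels in the gap of the mixture.

For each epoch, fix a model $M^\circ\in\mathcal M_{\varepsilon/8}$ within distance $\varepsilon/8$ of $M^\star$.

**Lemma 4.4 (Safe climbing).** *Suppose $M^\circ$ loses no test in epoch $s$. Then every rung played in that epoch satisfies $\rho_{z_l}(M^\circ)\le2\varepsilon_l$, and the epoch ends in step 4 with $\varepsilon_1=\varepsilon$.*

Each batch therefore either halves $V$ or certifies the next rung.

### 4.2 A Matching Lower Bound

Theorem 4.2 pays for the entropy twice, once in the number of halvings and once in the batch length. The resulting square is necessary.

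**Theorem 4.5.** *There is a universal $c>0$ such that the following holds for every $C\ge1$ and integer $K\ge1$. Some class of one-shot games with observed actions has $\log|\mathcal M|=O(K\log(2CK))$ and satisfies Assumption 2.1 with $\beta=1/2$ and $C_n=9C$. For every dynamic, even a centralized and randomized one, there is a model in this class under which, with probability more than $0.1$,*

$$\mathrm{DGap}(x_t,y_t)>\frac{c\,CK}{\sqrt{t\log(2CK)}}\quad\text{for some }t\le\mathrm{poly}(CK).$$

In the construction, the equilibrium lies at the end of a chain of $K$ passwords. Each password must be played often to reveal the next, but any one of them may be a trap. Ruling out a trap takes $K$ shares of a secret, and shares arrive only when both players explore in the same round.

Together with Proposition 3.3, this separates guarantees for all iterates from guarantees for a random iterate, even when actions are observed.

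## 5 Applications

Any single-agent regret bound can be inserted into Theorem 4.2. In the examples below we verify Definition 3.1 directly. Both bounds hold for all $t$ with probability at least $1-\delta$.

**Games with linear features.** Let the loss be Bernoulli with mean $A_{ij}=\langle\theta,\phi(i,j)\rangle$, where $\phi(i,j)\in\mathbb R^d$ is known and $\theta$ is unknown. This includes bilinear games over polytopes and dueling bandits with linear, possibly intransitive, preferences.

**Corollary 5.1.** *In these games, Algorithm 1 has gap $\tilde O(d^{3/2}/\sqrt t)$, whatever the number of actions.*

**Markov games with general function approximation.** Each round is an episode of $h$ steps from a fixed state, with finitely many states and moves. The loss is a known function of the trajectory with values in $[0,1]$. Actions are deterministic history-dependent policies, so the gap accounts for all deviations. Let $\xi_k$ denote the state and the two moves at step $k$. Following Xie et al. (2023), define the coverability

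$$\mathrm{Cov}=\sup_{M\in\mathcal M}\max_{k\le h}\sum_\xi\max_{i,j}M_{ij}(\xi_k=\xi).$$

**Corollary 5.2.** *For any finite class $\mathcal M$ of transition models, Algorithm 1 has gap $\tilde O\big(h\sqrt{\mathrm{Cov}}\,\log(2|\mathcal M|)/\sqrt t\big)$. If all transition matrices have rank at most $d$ and each player has $B$ moves, then $\mathrm{Cov}\le dB^2$.*

This requires no reachability assumption and no knowledge of the low-rank features.

## A Omitted Details for Section 3

### Proof of Lemma 3.2

We run the assumed algorithm in the reference model and use its action counts. This device comes from the DEC lower bounds of Foster et al. (2021, 2023b). Glasgow and Rakhlin (2023) use a stopped version of it.

Fix $y$, $\bar M$ and $\varepsilon$; the column player is symmetric. Write

$$\ell_M(i)=e_i^\top A^My,\qquad v_M=\min_i\ell_M(i),\qquad g_M=\ell_M-v_M,\qquad D_M(i)=H^2_{e_i,y}(M,\bar M).$$

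Let $\bar v,\bar g$ be the corresponding quantities for $\bar M$. Extend functions of $i$ linearly to measures. By (2), $D_M(p)=H^2_{p,y}(M,\bar M)$. Let $n$ be the largest power of two with $n\le\varepsilon^{-2}$, and put $C=C_n$.

**Step 1: one scale.** For $m\le n$, set $\gamma_m=4Cm^{-\beta}$. Run the algorithm with horizon $m$. Let $\tau\le m$ be the first time at which $\sum_{t\le\tau}(\bar g(i_t)+\gamma_m)\ge m\gamma_m$. Let $\nu_m(i)$ be the expected number of plays of $i$ up to time $\tau$ when signals come from $\bar M$. Then $\nu_m$ has mass at most $m$, and

$$\bar g(\nu_m)\le m\gamma_m+1\le5Cm^{1-\beta}.$$

We claim that for every $M\in\mathcal M$,

$$v_M\le\bar v-\gamma_m\quad\Longrightarrow\quad D_M(\nu_m)\ge1/128.\tag{6}$$

For such $M$, (4) gives $\bar g(i)+\gamma_m\le g_M(i)+\sqrt{2D_M(i)}$. By Markov's inequality, $\sum_{t\le m}g_M(i_t)\le m\gamma_m/2$ with probability at least $1/2$ under $M$. On that event, $\sum_{t\le\tau}\sqrt{2D_M(i_t)}\ge m\gamma_m/2$. Cauchy–Schwarz then gives $\sum_{t\le\tau}D_M(i_t)\ge m\gamma_m^2/8\ge2$. Hence the event

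$$F=\Big\{\sum_{t\le\tau}D_M(i_t)>1/32\Big\}$$

has $\mathbb P_M(F)\ge1/2$.

Truncate the run after the choice of $i_t$, and before its signal, as soon as $t=\tau$ or $\sum_{u\le t}D_M(i_u)>1/32$. The truncated transcript $\omega$ determines $F$. Let $\mathbb Q$ be its law when action $i$ produces a signal with law proportional to $\sqrt{M_{e_i,y}\bar M_{e_i,y}}$. Then

$$\sqrt{\mathbb P_M(\omega)\mathbb P_{\bar M}(\omega)}=\mathbb Q(\omega)\prod_t\big(1-D_M(i_t)\big)\ge\tfrac{31}{32}\,\mathbb Q(\omega),$$

where the product is over rounds whose signal is seen. Summing over $\omega$ shows that the two truncated laws have $H^2\le1/32$, and hence $\mathrm{TV}\le1/4$. Thus $\mathbb P_{\bar M}(F)\ge1/4$, which proves (6).

**Step 2: mixing the scales.** For $m\in\{1,2,4,\dots,n\}$, let $b_m=\frac1{4n}(n/m)^\beta$. The measure $\sum_mb_m\nu_m$ has mass at most $\frac14\sum_m(m/n)^{1/2}<1$. Complete it to a distribution $p$ by placing the remaining mass on an action with $\bar g=0$. Then

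$$\bar g(p)\le\tfrac54Cn^{-\beta}\sum_m(m/n)^{1-2\beta}\le\tfrac54Cn^{-\beta}\log_2(2n).$$

Suppose $\bar v-v_M\ge\gamma_n$, and take the smallest $m$ in the grid with $\gamma_m\le\bar v-v_M$. Since $\gamma_1\ge4$, we have $m\ge2$. By (6), $D_M(p)\ge b_m/128$, so

$$\bar v-v_M<\gamma_{m/2}\le\sqrt2\gamma_m=16\sqrt2\,Cn^{1-\beta}b_m\le3000\,Cn^{1-\beta}D_M(p).$$

In all cases, therefore, $\bar v-v_M\le Cn^{-\beta}(4+3000\,nD_M(p))$. Using (4) and $\sqrt{2D}\le n^{-1/2}(1+nD)$, we obtain

$$g_M(p)\le\bar g(p)+\sqrt{2D_M(p)}+\bar v-v_M=O\big(Cn^{-\beta}\log(2n)\big)\big(1+nD_M(p)\big).$$

Since $\varepsilon^{-2}/2<n\le\varepsilon^{-2}$, this is (5). ∎

### Proof of Proposition 3.3

Let $b=\log(2|\mathcal M|/\delta)$ and $\varepsilon_t=\min\{1,\sqrt{b/t}\}$. Let $\bar M_t$ be the posterior mean before round $t$ under the uniform prior.

Map $(x,y)$ to the set of pairs $(p,q)$ that satisfy (5) against $y$ and $x$, with reference $\bar M_t$ and scale $\varepsilon_t$. This map has nonempty convex values and a closed graph. Play a Kakutani fixed point $z_t$. With $H_t=H_{z_t}(M^\star,\bar M_t)$, adding the two inequalities gives

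$$\mathrm{DGap}_{M^\star}(z_t)\le2\Lambda(\varepsilon_t)\big(\varepsilon_t+H_t^2/\varepsilon_t\big).$$

The likelihood ratio $R_t$ of the Bayes mixture to $M^\star$ is at least $1/|\mathcal M|$. Moreover, $\sqrt{R_t}\exp(\sum_{\tau\le t}H_\tau^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $\sum_{\tau\ge1}H_\tau^2\le b$ with probability at least $1-\delta$.

On this event, the first $t$ gaps sum to at most $6\Lambda(\varepsilon_t)\sqrt{bt}$ when $t\ge b$. For $t<b$ the same bound is trivial. Lemma 3.2 completes the proof. ∎

## B Omitted Proofs for the Upper Bound

We use the following theorem of Birgé (1984) and Le Cam (1986, Chapter 16). Suppose two convex sets of distributions are at Hellinger distance at least $\eta$. Then some possibly randomized test on $m$ independent samples has both error probabilities at most $e^{-m\eta^2}$, uniformly over the two sets.

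**Lemma B.1 (Robust tests).** *If $H(P,P')\ge\varepsilon/2$, there is a deterministic test on $m$ independent samples that declares one of $P,P'$ the loser. A candidate within distance $\varepsilon/8$ of the sampling law loses with probability at most $2e^{-m\varepsilon^2/16}$.*

*Proof.* The balls of radius $\varepsilon/8$ around $P$ and $P'$ are convex and at distance at least $\varepsilon/4$. Apply the theorem and round the test at $1/2$, which at most doubles each error probability. ∎

### Proof of Lemma 4.3

Any two strict majorities of $V$ intersect. The triangle inequality therefore gives

$$H_z(M,M')\le\rho_z(M)+\rho_z(M').\tag{7}$$

The majority ball around a minimizer of $\rho_z$ has diameter at most $2\sigma(z)$. Hence

$$\text{more than half of the models in }V\text{ satisfy }\rho_z\le2\sigma(z).\tag{8}$$

Write $\Lambda=\Lambda(\varepsilon)$. We build the rungs by induction on $l$, continuing while $\varepsilon_{l-1}\le1/2$.

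**Construction.** For $u\in\Delta(I)\times\Delta(J)$, define

$$z(u)=(x(u),y(u))=\begin{cases}u,&l=1,\\(z_{l-1}+u)/2,&l\ge2,\end{cases}\qquad e(u)=\max\{2\varepsilon_{l-1},\sigma(z(u))\}\in[\varepsilon,1].$$

Let $\bar M(u)$ be the mixture of the models in $V$ with weights proportional to $\big(2e(u)-\rho_{z(u)}(M)\big)_+$. These weights sum to at least $e(u)>0$. Each $\rho_z(M)$ is an order statistic of continuous functions of $z$. Hence $e(u)$ and $\bar M(u)$ are continuous in $u$.

Let $\Gamma(u)$ be the set of pairs $(p,q)$ such that, for all $M\in V$,

$$\mathrm{Reg}_M(p\mid y(u))\le\Lambda e(u)^{2\beta}\Big(1+\frac{H^2_{p,y(u)}(M,\bar M(u))}{e(u)^2}\Big),$$

$$\mathrm{Reg}_M(q\mid x(u))\le\Lambda e(u)^{2\beta}\Big(1+\frac{H^2_{x(u),q}(M,\bar M(u))}{e(u)^2}\Big).$$

This set is nonempty by (5) and convex by (2). The graph of $\Gamma$ is closed by continuity. Kakutani's theorem gives a point $u=(p,q)\in\Gamma(u)$. Set $z_l=(x,y)=z(u)$, $\varepsilon_l=e(u)$ and $\bar M=\bar M(u)$. Properties (L1) and (L2) hold by construction.

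**Safety.** Let $M\in V$ satisfy $\rho_{z_l}(M)\le2\varepsilon_l$. By (7), every component of $\bar M$ is within $4\varepsilon_l$ of $M$ in $H_{z_l}$. Convexity gives $H^2_{z_l}(M,\bar M)\le16\varepsilon_l^2$. Since $x\ge p/2$ and $y\ge q/2$, (3) bounds both $H^2_{p,y}(M,\bar M)$ and $H^2_{x,q}(M,\bar M)$ by $32\varepsilon_l^2$.

Define $c_M=x^\top A^Mq-p^\top A^My$. Then

$$\mathrm{DGap}_M(z_l)=\mathrm{Reg}_M(p\mid y)+\mathrm{Reg}_M(q\mid x)+c_M\le66\Lambda\varepsilon_l^{2\beta}+c_M.\tag{9}$$

If $l=1$, then $c_M=0$ and (L3) follows.

Now let $l\ge2$ and write $z_{l-1}=(x',y')$. By (8), more than half of $V$ satisfies $\rho_{z_{l-1}}\le2\varepsilon_{l-1}$. More than half of $V$ also lies within $2\varepsilon_l$ of $M$ in $H_{z_l}$. Choose $M'$ in both sets.

The two terms $p^\top A^{M'}q$ cancel in $c_{M'}$. By (L3) for rung $l-1$,

$$c_{M'}=\tfrac12\big(x'^\top A^{M'}q-p^\top A^{M'}y'\big)\le\tfrac12\mathrm{DGap}_{M'}(z_{l-1})\le75\Lambda\varepsilon_l^{2\beta}.$$

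By (4) and (3),

$$|c_M-c_{M'}|\le\sqrt2\big(H_{x,q}(M,M')+H_{p,y}(M,M')\big)\le4H_{z_l}(M,M')\le8\varepsilon_l\le8\Lambda\varepsilon_l^{2\beta}.$$

Substituting into (9) gives $\mathrm{DGap}_M(z_l)\le149\Lambda\varepsilon_l^{2\beta}$, which closes the induction. ∎

### Proof of Lemma 4.4

Since $M^\circ$ loses no test, it belongs to every $W$ and every $V$ in the epoch. Each ladder starts at rung $L$, where $\rho_{z_L}(M^\circ)\le1<2\varepsilon_L$.

Consider a batch at rung $l$. Every $M\in W$ has $H_{\tilde z}(M,M^\circ)<\varepsilon/2$, because otherwise it would have lost to $M^\circ$. Since $\tilde z\ge\lambda z_l$, (3) gives

$$H_{z_l}(M,M^\circ)<\frac{\varepsilon}{2\lambda}=\frac{\varepsilon_l}2\quad\text{for all }M\in W.$$

If the algorithm does not return to step 2, then $|W|>|V|/2$. In that case $\sigma(z_l)\le\rho_{z_l}(M^\circ)<\varepsilon_l/2$, and (L1) forces $\varepsilon_l=2\varepsilon_{l-1}$.

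For $l=1$, this says $\varepsilon_1=\varepsilon$. For $l\ge2$, (L2) and (3) give $H_{z_{l-1}}\le2H_{z_l}$, so

$$\rho_{z_{l-1}}(M^\circ)\le2\rho_{z_l}(M^\circ)\le\varepsilon_l=2\varepsilon_{l-1}.$$

Each return to step 2 halves a nonempty finite set, so step 4 is eventually reached. ∎

### Proof of Theorem 4.2

**The good event.** Fix epoch $s$, and write $\varepsilon=2^{-s}$ and $N=N(\varepsilon/8)$. The epoch uses at most $N$ ladders and hence at most $(s+1)N$ batches. In each batch, $M^\circ$ takes part in at most $2^{N-1}$ tests.

Given the past, the signals in a batch are independent with law $M^\star_{\tilde z}$. By (2), $H_{\tilde z}(M^\star,M^\circ)\le\varepsilon/8$. Lemma B.1 bounds the probability that $M^\circ$ loses a test in this epoch by

$$(s+1)N2^Ne^{-2N}\frac{\delta}{4s^3}\le\frac\delta{2s^2}.$$

With probability at least $1-\delta$, this happens in no epoch. We work on that event.

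**The gap.** By (4), $|\mathrm{DGap}_{M^\star}-\mathrm{DGap}_{M^\circ}|\le2\sqrt2\,\varepsilon/8\le\varepsilon$. Lemma 4.4 and (L3) then show that every played rung satisfies

$$\mathrm{DGap}_{M^\star}(z_l)\le151\Lambda(\varepsilon)\varepsilon_l^{2\beta}.$$

Applying this to the last rung of the previous epoch gives $\mathrm{DGap}_{M^\star}(a_s)\le302\Lambda(\varepsilon)\varepsilon^{2\beta}$. The same bound is trivial for $s=1$.

Since $2\beta\le1$ and $\varepsilon_l\ge\varepsilon$, we have $\lambda\varepsilon_l^{2\beta}\le\varepsilon^{2\beta}$. By convexity, every round of epoch $s$ satisfies

$$\mathrm{DGap}_{M^\star}(x_t,y_t)\le453\,\Lambda(2^{-s})\,4^{-\beta s}.\tag{10}$$

**Counting rounds.** Let $t$ lie in epoch $s$. Then $t\ge4^{s-1}$, because the previous epoch, if there is one, contains a full batch. Hence $\Lambda(2^{-s})\le\Lambda_t$, $N(2^{-s}/8)\le N_t$ and $s\le\log_2(2t)$. Also,

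$$t\le\sum_{k\le s}(k+1)N_t\,m_k=O\Big(4^sN_t\big(N_t+\log(2t/\delta)\big)\log(2t)\Big).$$

Solving for $4^{-s}$ and substituting into (10) proves the bound. The last claim of the theorem follows from Lemma 3.2. ∎

## C Omitted Proofs for the Lower Bound

This appendix proves Theorem 4.5.

### C.1 The Construction

Set

$$R=CK,\quad\gamma=10^{-3}R^{-3},\quad\alpha=10^{-5}R^{-5},\quad T=\lceil R^2/\alpha^2\rceil,\quad g_t=\frac{R}{10\sqrt{t(1+\log T)}}.$$

Let $\mathbb F$ be a field whose size $Q$ is a power of two in $[1000T,2000T]$. These choices give

$$\sum_{t\le T}g_t^2\le\frac{R^2}{100},\qquad\sum_{t\le T}g_t\le\frac{0.4R^2}\alpha,\qquad\frac1Q\le g_T\le\frac\alpha{10}.\tag{11}$$

A model consists of keys $b_1,\dots,b_K\in\mathbb F$, a polynomial $f$ over $\mathbb F$ of degree at most $K$, and a trap $k\in\{0,\dots,K-1\}\cup\{\bot\}$. Thus $\log|\mathcal M|=O(K\log(2R))$.

A *password* is a pair $(l,b)\in\{1,\dots,K\}\times\mathbb F$. Its *rank* is $l$ if $b=b_l$, and $0$ otherwise. A point of $\mathbb F^2$ is *valid* if it lies on the graph of $f$. Valid points act as shares in the scheme of Shamir (1979).

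The row player chooses a password and a point $u\in\mathbb F^2$. The column player chooses a password and $u'\in\mathbb F^2\cup\{\mathsf{idle},\mathsf{probe}\}$. Let $l,l'$ be the ranks of their passwords. The round is a *hit* if $l=k$ and $u'$ is valid. The loss is Bernoulli with mean

$$\tfrac12+\alpha\mathbb 1\{l'>l\}+\gamma\mathbb 1\{\text{hit}\}-\gamma\mathbb 1\{u'=\mathsf{probe}\}-\tfrac14\mathbb 1\{u'=u\}\ \in\ [\tfrac14,\tfrac34].\tag{12}$$

The signal contains both actions, both ranks, the loss, and the following independent messages.

1. If $l<K$, the key $b_{l+1}$ is announced with probability $\alpha^2/C^2$.
2. If $u'=\mathsf{probe}$, a point is announced with probability $\gamma^2/C^2$. It is a uniform valid point if $l=k$, and uniform on $\mathbb F^2$ otherwise. We call it an *$l$-share*.
3. The whole model is announced with probability $\gamma^2$ on a hit, and with probability $1/Q\le\gamma^2$ otherwise.

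### C.2 Regret Against a Fixed Opponent

Both algorithms switch to an exact best response once the model is announced. This takes at most $Q$ rounds in expectation, so we may assume $n<Q^2$. For either player, (12) is additive in the two components of that player's action, and so is the regret.

**Row player.** Choose the point $u$ that the opponent is most likely to play. Use the highest-ranked password the opponent has played so far. By exchangeability, $\mathbb P(l'_t>l_t)\le1/t$ under this rule. The expected number of hits up to the announcement of the model is at most $\min\{n,\gamma^{-2}\}$. The regret is therefore at most

$$\alpha\sum_{t\le n}1/t+\gamma\min\{n,\gamma^{-2}\}\le2\sqrt n.$$

**Column player, password.** Use the highest-ranked announced password. The regret in round $t$ is $\alpha\,\mathbb P(l'_t\le l_t<K)$. Each round with $l'_t\le l_t<K$ announces a new highest rank with probability $\alpha^2/C^2$.

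The announced ranks are independent and identically distributed, so $m$ announcements contain at most $2\sqrt m$ records in expectation. Also $\mathbb Em\le n\alpha^2/C^2$. This component therefore has regret at most

$$\alpha\cdot\frac{C^2}{\alpha^2}\cdot\frac{2\alpha\sqrt n}{C}=2C\sqrt n.$$

**Column player, point.** Let $\lambda$ be the probability that the opponent plays rank $k$. The best response gains at most $\lambda\gamma$ per round in this component.

Probe for $\min\{n,\lceil C\sqrt n/\gamma\rceil\}$ rounds, at a regret of at most $3C\sqrt n$. Store the first $l$-share received for each $l$. In each later round, play the share stored for the opponent's previous rank, or idle if there is none.

A stored share takes any given value with probability at most $1/Q$, so the last term of (12) costs at most $n/Q\le\sqrt n$. If any rounds remain after probing, the probability that no $k$-share was stored is at most $e^{-\lambda\gamma\sqrt n/C}$. If one was stored, each disjoint pair of consecutive later rounds announces the model with probability at least $\lambda^2\gamma^2$. The remaining regret is thus at most

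$$\lambda\gamma\Big(ne^{-\lambda\gamma\sqrt n/C}+\min\{n,2(\lambda\gamma)^{-2}\}\Big)\le C\sqrt n+2\sqrt n.$$

The column player's total regret is at most $9C\sqrt n$.

### C.3 Every Dynamic Fails

Suppose, for a contradiction, that in every model some fixed dynamic has $\mathrm{DGap}(x_t,y_t)\le g_t$ for all $t\le T$ with probability at least $0.9$. Call this event *success*.

**Consequences of success.** The value of the game is $1/2$. The row player guarantees it with rank $K$, and the column player guarantees it by idling. Success implies, for all $t\le T$:

- **(a)** $x_t(l<K)\le g_t/\alpha$, since the column player can idle at rank $K$.
- **(b)** $x_t(l=k)\le2g_t/\gamma$, since a uniform valid point earns at least $\frac12+\gamma x_t(l=k)-\frac1{4Q}$.
- **(c)** $y_t(\mathsf{probe})\le g_t/\gamma$ and $y_t(u'=u)\le4g_t$ for every point $u$, since the row player can use $u$ at rank $K$.

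Condition (c) does not involve the model. By making the column player idle from its first violation onward, we may assume that it always holds.

Suppress message 3 in rounds without a hit. This changes the law of the run by at most $T/Q\le0.001$ in total variation. Let $\mathbb P_k$ be the resulting law with trap $k$ and with uniform keys and polynomial. Success has probability at least $0.89$ under each $\mathbb P_k$, including $\mathbb P_\bot$.

**The run without a trap.** The *stage* of a round is the highest rank announced before it, or $0$ if there is none. A round is *lucky* if a player uses a rank above the current stage.

Under $\mathbb P_\bot$, until the first lucky round, each key above the stage is uniform over its untried values. A lucky round therefore occurs with probability at most $2T/(Q-2T)\le0.003$. By (a) and (11), the row player uses rank $K$ in round $T$ with probability at least $0.89\cdot0.9$. Hence

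$$\mathbb P_\bot(\text{no round is lucky and stage }K\text{ is reached})\ge0.79.\tag{13}$$

By (11), some $k\in\{0,\dots,K-1\}$ satisfies

$$\mathbb E_\bot\sum_{t\le T\text{ in stage }k}g_t^2\le\frac{R^2}{100K}.$$

Fix this $k$. Stop the run at the first of the following events:

- **(S1)** The dynamic proposes an $x_t$ that violates (b) for this $k$. Stop before it is played.
- **(S2)** The stage exceeds $k$.
- **(S3)** The $K$-th $k$-share is announced.
- **(S4)** A lucky action is drawn, message 3 is sent, or round $T$ ends. For message 3, record only that it was sent.

Before the stop, rank $k$ is played only in stage $k$, and both (b) and (c) hold. By (11) and Markov's inequality,

$$\mathbb P_\bot(\mathrm{S2})\le\sum_{t\le T}\frac{2g_t}\gamma\,\alpha^2\le0.008,$$

$$\mathbb P_\bot(\mathrm{S3})\le\frac1K\,\mathbb E_\bot\sum_{t\le T\text{ in stage }k}\frac{2g_t}\gamma\cdot\frac{g_t}\gamma\cdot\frac{\gamma^2}{C^2}\le0.02 .$$

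On the event in (13), the run stops through S1, S2 or S3. Thus $\mathbb P_\bot(\mathrm{S1})\ge0.76$. On the other hand, $\mathbb P_k(\mathrm{S1})\le0.11$, because S1 contradicts success when the trap is $k$.

**The two stopped runs are close.** We compare the laws of the stopped transcript together with the keys and the dynamic's randomness. These data determine S1.

Define an intermediate law $\mathbb Q$ in which all shares are uniform on $\mathbb F^2$. Under $\mathbb Q$, a round counts as a hit if $l=k$ and $u'$ is a previously announced $k$-share.

The signal laws under $\mathbb P_\bot$ and $\mathbb Q$ differ only in such rounds. By (b) and (c), round $t$ is one of them with probability at most $(2g_t/\gamma)(4Kg_t)$. Its KL divergence is then at most $\frac{16}3\gamma^2-\log(1-\gamma^2)\le8\gamma^2$. The chain rule gives

$$\mathrm{KL}(\mathbb P_\bot\|\mathbb Q)\le64K\gamma\sum_{t\le T}g_t^2\le6.4\cdot10^{-4}.$$

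By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\bot,\mathbb Q)\le0.02$.

To compare $\mathbb Q$ with $\mathbb P_k$, let $m\le K$ be the number of $k$-shares in the stopped run. If their first coordinates are distinct, extend $\mathbb Q$ by drawing $f$ uniformly among the $Q^{K+1-m}$ polynomials through them. Call the outcome *regular* if, in addition, every valid point played by the column player had already been announced as a $k$-share.

On a regular outcome the two definitions of a hit agree. Its probability is the same under $\mathbb Q$ and $\mathbb P_k$, because

$$Q^{-2m}\,Q^{-(K+1-m)}=Q^{-(K+1)}\,Q^{-m}.$$

Under $\mathbb Q$, an outcome can fail to be regular in three ways:

- Two $k$-shares have the same first coordinate, with probability at most $K^2/Q$.
- A played point is later announced as a $k$-share, with probability at most $KT/Q^2$.
- A played point that is never a $k$-share is valid, with probability at most $T/Q$. This uses $m\le K$, which makes $f$ uniform at every other first coordinate.

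These sum to at most $3T/Q\le0.003$. The stopped laws therefore satisfy $\mathrm{TV}(\mathbb P_\bot,\mathbb P_k)\le0.023$. This contradicts $\mathbb P_\bot(\mathrm{S1})-\mathbb P_k(\mathrm{S1})\ge0.65$. Since $T=\mathrm{poly}(CK)$, Theorem 4.5 follows. ∎

## D Omitted Proofs for Section 5

We use the posterior-sampling argument of Russo and Van Roy (2016), in the form used by Foster et al. (2021) and Xie et al. (2023). The column player is symmetric throughout.

Fix $y$ and a finitely supported distribution $\mu$ on $\mathcal M$. Let $M,M'\sim\mu$ be independent, let $i_{M'}$ be a best response to $y$ in $M'$, and let $p$ be the law of $i_{M'}$. Write $\ell_M(i)=e_i^\top A^My$. It suffices to prove, for some $\kappa\ge1$, that

$$\mathbb E\,\mathrm{Reg}_M(p\mid y)=\mathbb E\big[\ell_M(i_{M'})-\ell_{M'}(i_{M'})\big]\le\kappa\sqrt{\mathbb E\,H^2_{p,y}(M,M')}.\tag{14}$$

Indeed, for any $\bar M$, the triangle inequality bounds the right side by

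$$2\kappa\sqrt{\mathbb EH^2_{p,y}(M,\bar M)}\le\kappa\big(\varepsilon+\mathbb EH^2_{p,y}(M,\bar M)/\varepsilon\big).$$

Both sides of (5) are affine in $p$. The minimax theorem therefore gives certificates with $\beta=1/2$ and $\Lambda\equiv\kappa$.

**Proof of Corollary 5.1.** Let $\psi=\sum_jy_j\phi(i_{M'},j)$ and $\Sigma=\mathbb E\psi\psi^\top$. By Cauchy–Schwarz,

$$\mathbb E\langle\theta_M-\theta_{M'},\psi\rangle\le\sqrt{\mathbb E\|\psi\|^2_{\Sigma^+}}\sqrt{\mathbb E\|\theta_M-\theta_{M'}\|_\Sigma^2}.$$

The first factor is at most $\sqrt d$. By (4) and (2),

$$\|\theta_M-\theta_{M'}\|^2_\Sigma=\sum_ip_i\big(\ell_M(i)-\ell_{M'}(i)\big)^2\le2H^2_{p,y}(M,M').$$

So (14) holds with $\kappa=\sqrt{2d}$.

The game matrices lie in the sup-norm unit ball of a space of dimension at most $d$. For Bernoulli laws, $H^2$ is at most the absolute difference of the means. Hence $N(\eta)=O(d\log(2/\eta))$, and Theorem 4.2 applies. ∎

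**Proof of Corollary 5.2.** Let $P_k^M$ be the transition kernel at step $k$, and let $d_k^{M,i}$ be the law of $\xi_k$ under $M_{e_i,y}$. Write $G_k(\xi)=H(P_k^M(\xi),P_k^{M'}(\xi))$. Coupling the trajectories under $M$ and $M'$ until they first differ gives

$$\ell_M(i)-\ell_{M'}(i)\le\sqrt2\sum_{k\le h}\sum_\xi d_k^{M,i}(\xi)\,G_k(\xi).$$

Fix $M$ and $k$, and let $\bar d=\sum_ip_id_k^{M,i}$. By Cauchy–Schwarz, with sums over the support of $\bar d$,

$$\mathbb E_{M'}\sum_\xi d_k^{M,i_{M'}}(\xi)G_k(\xi)\le\Big(\mathbb E_{M'}\sum_\xi\frac{d_k^{M,i_{M'}}(\xi)^2}{\bar d(\xi)}\Big)^{1/2}\Big(\mathbb E_{M'}\sum_\xi\bar d(\xi)G_k(\xi)^2\Big)^{1/2}.$$

The first expectation is at most $\sum_\xi\max_id_k^{M,i}(\xi)\le\mathrm{Cov}$.

For the second, let $\bar d'$ be the law of $\xi_k$ under $M'_{p,y}$. The triangle inequality and data processing give

$$\Big(\sum_\xi\bar d(\xi)G_k(\xi)^2\Big)^{1/2}=H(\bar d\otimes P_k^M,\bar d\otimes P_k^{M'})\le H(\bar d\otimes P_k^M,\bar d'\otimes P_k^{M'})+H(\bar d',\bar d)\le2H_{p,y}(M,M').$$

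Summing over $k$ and applying Jensen's inequality in $M$ proves (14) with $\kappa=h\sqrt{8\,\mathrm{Cov}}$. Theorem 4.2 gives the stated rate.

Finally, suppose the transitions have rank at most $d$. For a fixed model and step, the state distributions of all policy pairs span a space of dimension at most $d$. Choose a barycentric spanner among them, that is, a basis in which every such distribution has coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Every state distribution is then dominated by the sum of the basis vectors, which has mass at most $d$. Hence $\mathrm{Cov}\le dB^2$. ∎
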